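# Phase Transitions in Multilayer Spectral Graph Clustering via the Mean Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex layer aggregation reduces the clustering of a multilayer graph to an eigenvector computation on one weighted graph. Chen and Hero stated that, for arbitrary clusters joined by random edges, these eigenvectors undergo a phase transition at a single critical noise level, and they gave bounds on that level. This paper gives a short, elementary proof of their theorem in corrected form. A correction is unavoidable: the theorem is false in general for three clusters, and its clause at the critical level is false even for two. We show that each eigenvector has its own explicit threshold. Apart from that one clause, the original conclusions then follow, with their original constants, under a condition that is necessary and sufficient. The condition always holds for two clusters and for stochastic block models.

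## 1. Introduction

A multilayer graph records several kinds of relations on one node set. A simple way to cluster it is to average the layers and apply spectral graph clustering (SGC) to the result. Chen and Hero [1] analyze this method by treating within-cluster edges as an arbitrary signal and between-cluster edges as random noise. Their main result [1, Theorem 1] says that the eigenvectors used by SGC are asymptotically constant on each cluster below a critical noise level, and centered on each cluster above it. It also describes the sum of the corresponding eigenvalues and bounds the critical level.

Our proof has three steps. The Laplacian with the noise replaced by its mean is diagonalized exactly. A sixth-moment count shows that the remaining noise has norm $o(n)$. One residual inequality then locates every eigenvector, on both sides of the transition. The only perturbation result we quote is Weyl's inequality, and no random matrix theorem or concentration inequality is needed.

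The statement printed in [1] cannot be proved in its entirety, because it has counterexamples (Section 5). We prove the following instead. Theorem 1 determines the phase transitions for every signal, under the noise assumptions of [1]. Theorem 2 characterizes the signals for which the conclusions of [1] hold, and proves them for all such signals. It replaces only the dichotomy claimed at the critical level itself. The second theorem of [1], on non-identical noise, is not considered.

## 2. Related Work

The phase transition was first analyzed for two clusters in [3]. That argument derives Lagrange equations for the Fiedler vector. It passes to the limit using Latała's theorem, Talagrand's inequality and a result on singular vectors, and then bounds the critical value separately. The analysis was extended to $K$ clusters in [4] and to multilayer graphs in [1, 2]. Our counterexamples have one unweighted layer and connected clusters, so they also apply to Theorem 2 of [2] and Theorem 2 of [4].

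The closest work in method is that of Bhaskara et al. [5]. They also replace the between-cluster edges by their expectation and use perturbation theory. For two equal clusters they prove exact recovery, a stronger conclusion, under sufficient degree and gap conditions. Our concern is the exact location of the transitions for any $K$, with unequal sizes and unbounded weights.

The individual tools are classical. The diagonalization is a weighted form of the Laplacian spectrum of a graph join [6]. Eigenvalue crossing is a known mechanism for transitions in interconnected networks [7, 8]. The noise estimate uses the trace method [9], and the residual inequality is the one-vector form of the Davis–Kahan argument [10]. We prove the versions we need.

## 3. Multilayer Signal Plus Noise Model

We use the block-wise identical noise model of [1]. There are $L$ undirected layers with nonnegative edge weights on $n$ common nodes. The nodes form $K\ge2$ clusters of sizes $n_1,\dots,n_K\ge K$. The numbers $K$ and $L$ are fixed, and limits are taken as $n\to\infty$ with $n_{\min}/n_{\max}\to c>0$.

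The within-cluster weights, called the signal, are arbitrary. In layer $\ell$, each pair of nodes in different clusters is joined independently with probability $p^{(\ell)}$. Each such edge receives an independent nonnegative weight with mean $\overline W^{(\ell)}$ and uniformly bounded fourth moment.

Fix layer weights $w_\ell\ge0$ with $\sum_\ell w_\ell=1$, and take the corresponding convex combination of the layers. Its between-cluster weights are independent, have uniformly bounded fourth moments by convexity, and have common mean
$$t=\sum_{\ell=1}^L w_\ell\,p^{(\ell)}\overline W^{(\ell)}.$$
We call $t$ the noise level. Nothing else about the layers is used, so we omit the superscript $\mathbf w$ of [1]. The graphs for different $n$ may have any joint distribution.

## 4. Multilayer Spectral Graph Clustering via the Mean Laplacian

### 4.1 Notations and formulations

Let $\mathbf L$ be the Laplacian of the aggregated graph and $\mathbf L_k$ the Laplacian of its subgraph on cluster $k$. The *mean Laplacian* $\overline{\mathbf L}$ is obtained by changing every between-cluster weight to $t$. Eigenvalues $\lambda_j$ are listed in increasing order, and $\|\cdot\|$ is the Euclidean or spectral norm. Put $r=K-1$ and $S_{2:K}=\lambda_2+\dots+\lambda_K$.

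SGC clusters the rows of $\mathbf Y=[y_1,\dots,y_r]$. Its columns are any orthonormal eigenvectors of $\mathbf L$ in $\mathbf 1^\perp$ for $\lambda_2(\mathbf L),\dots,\lambda_K(\mathbf L)$. This matrix attains
$$S_{2:K}(\mathbf L)=\min\{\operatorname{trace}(\mathbf X^T\mathbf L\mathbf X):\ \mathbf X^T\mathbf X=\mathbf I_r,\ \mathbf X^T\mathbf 1=\mathbf 0\}.\tag{1}$$
Its block of rows in cluster $k$ is denoted by $\mathbf Y_k$.

There is an orthogonal decomposition $\mathbf 1^\perp=\mathcal U\oplus\mathcal Z$. The vectors in $\mathcal U$ are constant on every cluster, and those in $\mathcal Z$ sum to zero on every cluster. Thus $\dim\mathcal U=r$. Write $P_{\mathcal U}$ and $P_{\mathcal Z}$ for the orthogonal projections.

The identities for $\mathbf Y$ in [1] are asymptotic. We read them as holding after a change of $\mathbf Y$ by $o(1)$ in spectral norm, the norm specified in [2]. Accordingly, $\mathbf Y$ is *coherent* if $\|P_{\mathcal Z}\mathbf Y\|\to0$ and *centered* if $\|P_{\mathcal U}\mathbf Y\|\to0$. The latter means that $\mathbf Y_k^T\mathbf 1/\sqrt{n_k}\to\mathbf 0$ for every $k$. We claim no limit for the unnormalized sums.

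As in [1], let
$$c^*=\frac{\min_k S_{2:K}(\mathbf L_k)}{n},\qquad t_{\rm LB}=\frac{nc^*}{r\,n_{\max}},\qquad t_{\rm UB}=\frac{nc^*}{r\,n_{\min}}.$$

### 4.2 Phase transitions under arbitrary signals

For $1\le k\le K$ and $2\le j\le n_k$, define
$$\theta_{kj}=\frac{\lambda_j(\mathbf L_k)}{n_k},\qquad h_{kj}=\frac{n_k}{n}(\theta_{kj}-t).\tag{2}$$
Sort each family separately, with multiplicity, as $\theta_1\le\theta_2\le\cdots$ and $h_1\le h_2\le\cdots$.

**Theorem 1 (arbitrary signals).** *Let $\epsilon=\|\mathbf L-\overline{\mathbf L}\|/n$ and $\rho=n_{\min}/n$. Then $\epsilon\to0$ almost surely, and the following hold for every realization and every $1\le i\le r$.*

*(a) The eigenvalues satisfy*
$$\Big|\frac{\lambda_{i+1}(\mathbf L)}n-t-\min\{h_i,0\}\Big|\le\epsilon.$$

*(b) If $\delta=\min_{j\le r}|t-\theta_j|>0$, then*
$$\|P_{\mathcal Z}y_i\|\le\frac{2\epsilon}{\rho\delta}\ \text{ when }t<\theta_i,\qquad \|P_{\mathcal U}y_i\|\le\frac{2\epsilon}{\rho\delta}\ \text{ when }t>\theta_i.$$

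Theorem 1 (a) determines $S_{2:K}(\mathbf L)/n$ up to $o(1)$ at every noise level.

Theorem 1 (b) shows that column $i$ passes from $\mathcal U$ to $\mathcal Z$ at $t=\theta_i$, since $\rho$ is bounded away from zero. Thus $\mathbf Y$ is coherent below $\theta_1=\min_k\lambda_2(\mathbf L_k)/n_k$ and centered above $\theta_r$. Between these values there is an intermediate regime, which is absent from [1].

### 4.3 Phase transitions with a single critical value

Define
$$\gamma=\max\{\theta_r,t_{\rm LB}\}-\theta_1\ge0.$$
The critical value $t^*$ may depend on $n$. In the next theorem, $t<t^*$ and $t>t^*$ mean that the gap is eventually bounded away from zero, while $t\le t^*$ and $t=t^*$ allow an error $o(1)$.

**Theorem 2 (single critical value).** *If $\gamma\to0$, then the following hold almost surely with $t^*=\theta_1$.*

*(a) If $t\le t^*$, then $S_{2:K}(\mathbf L)/n=rt+o(1)$. If $t>t^*$, then*
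$$c^*+r\Big(1-\frac{n_{\max}}n\Big)t-o(1)\le\frac{S_{2:K}(\mathbf L)}n\le c^*+r\Big(1-\frac{n_{\min}}n\Big)t+o(1).$$
*When $c=1$, both bounds equal $c^*+r^2t/K+o(1)$.*

*(b) If $t>t^*$, then $\mathbf Y$ is centered. If $t<t^*$, then $\mathbf Y$ is coherent, and it is within $o(1)$ of a matrix with orthonormal columns and these properties:*

- *(b-1) Column $j$ has a constant value $v_j^k$ on cluster $k$.*
- *(b-2) Each column takes both signs, and $\sum_k n_kv_j^k=0$.*
- *(b-3) No two columns have the same sign pattern. If their supports overlap, they have opposite signs on some cluster.*

*If $t=t^*$, the minimum in (1) is attained up to $o(n)$ both by a matrix with columns in $\mathcal U$ and by one with columns in $\mathcal Z$.*

*(c) $t_{\rm LB}-o(1)\le t^*\le t_{\rm UB}$, and $t_{\rm LB}=(1-o(1))\,t_{\rm UB}$ when $c=1$.*

*Conversely, take a deterministic signal for which $\theta_1,\dots,\theta_r$ and $t_{\rm LB}$ have finite limits. If (b) and (c) hold at all noise levels for some constant $t^*$, then $\gamma\to0$.*

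Theorem 2 (a)–(c) are the conclusions of [1, Theorem 1], except for the case $t=t^*$ of (b). There [1] asserts that each $\mathbf Y_k$ has either constant or centered columns, which Section 5.3 disproves.

Several parts do not need $\gamma\to0$. The first assertion of (a), the case $t<t^*$ of (b), and the upper bounds in (a) and (c) hold for every signal.

The hypothesis is easy to check. If cluster $k$ attains $\theta_1$, then $\theta_r$ and $t_{\rm LB}$ are both at most $\lambda_K(\mathbf L_k)/n_k$. Hence
$$\gamma\le\frac{\lambda_K(\mathbf L_k)-\lambda_2(\mathbf L_k)}{n_k}.\tag{3}$$
In particular, $\gamma=0$ for every signal when $K=2$. Both theorems are proved in the supplementary material, independently of the examples below.

## 5. Analytical Examples

### 5.1 Phase transitions in block models

Suppose that the aggregated weights inside cluster $k$ are independent across node pairs, with common mean $q_k$ and bounded fourth moments. This covers multilayer stochastic block models and the correlated two-layer model simulated in [1].

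Lemma 1 below gives $\|\mathbf L_k-q_k(n_k\mathbf I-\mathbf 1\mathbf 1^T)\|=o(n)$ almost surely. Hence $\theta_{kj}\to q_k$ uniformly in $j$, and $\gamma\to0$ by (3). Theorem 2 therefore applies, with $t^*\to\min_kq_k$ even for unequal cluster sizes. This explains why the experiments in [1] agree with the theorem stated there.

### 5.2 Counterexamples for three clusters

Let $m\ge6$ be a multiple of 3. Form a connected graph $B_m$ from the clique on $m$ nodes by deleting all edges between two disjoint sets $I,J$ of size $m/3$. The deleted graph has nonzero Laplacian eigenvalues $2m/3$, which is simple, and $m/3$. Subtracting these from $m$ gives
$$\lambda_2(B_m)=m/3,\qquad\lambda_3(B_m)=2m/3.$$
The eigenvector for $\lambda_2$ is $\mathbf 1_I-\mathbf 1_J$.

Take one unweighted layer with three clusters of size $m$, so that $t=p$. In both examples below $t_{\rm LB}=t_{\rm UB}=1/2$, so [1] predicts $t^*=1/2$.

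*One copy of $B_m$ and two cliques.* Here $\theta_1=1/3$ and $\theta_2=2/3$. For every $p\in(1/3,2/3)$, Theorem 1 shows that $y_1$ approaches $\mathcal Z$ and $y_2$ approaches $\mathcal U$. So $\mathbf Y$ is neither coherent nor centered on a whole interval, and no single critical value exists.

*Three copies of $B_m$.* Here $\theta_1=\theta_2=1/3$. At $p=2/5$, [1] predicts that $\mathbf Y$ is coherent and $S_{2:3}(\mathbf L)/n\to4/5$. By Theorem 1, $\mathbf Y$ is centered and the limit is $34/45$. Thus $t<t_{\rm LB}$ does not guarantee separability.

### 5.3 A counterexample at the critical value

Take two clusters of size $m$, namely $B_m$ and a clique, and let $p=1/3=t_{\rm LB}=t_{\rm UB}$. Let $u$ be a unit vector spanning $\mathcal U$, and let $z$ be the unit vector along $\mathbf 1_I-\mathbf 1_J$. By (5) below, $\overline{\mathbf L}-np\mathbf I$ annihilates $u$ and $z$, and is at least $n/6$ on their orthogonal complement in $\mathbf 1^\perp$.

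Put $\mathbf N=\mathbf L-\overline{\mathbf L}$ and let $x\in\{u,z\}$. Each entry of $\mathbf Nx$ is a sum of $m$ independent centered terms of size $O(n^{-1/2})$, and two entries share at most one edge. The squared entries therefore have bounded means and variances, and covariances $O(n^{-2})$. By Chebyshev's inequality, $\|\mathbf Nx\|\le C_1\sqrt n$ with probability tending to one, for a constant $C_1$. Also, $x^T\mathbf Nx$ has mean zero and bounded variance. By the central limit theorem, $u^T\mathbf Nz$ converges in law to a centered normal variable of variance $4/9$.

Write $y_1=au+bz+q$ with $q\perp u,z$. Pairing the eigenvalue equation with $q$ and using Theorem 1 (a) gives
$$(n/6-2\|\mathbf N\|)\,\|q\|\le\|\mathbf Nu\|+\|\mathbf Nz\|.$$
So $\|q\|\le C_2n^{-1/2}$ with probability tending to one. Pairing the equation with $az-bu$ then gives
$$\big|(a^2-b^2)\,u^T\mathbf Nz+ab\,(z^T\mathbf Nz-u^T\mathbf Nu)\big|=|q^T\mathbf N(az-bu)|\le C_3$$
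with probability tending to one.

The dichotomy of [1], applied to the first cluster, would force $ab\to0$ and $|a^2-b^2|\to1$ in probability. Then $|u^T\mathbf Nz|\le C_3+1$ with probability tending to one, contradicting the normal limit. The dichotomy therefore fails however the eigenvector is chosen.

## 6. Conclusion

The phase transitions of multilayer SGC are eigenvalue crossings of the mean Laplacian. Column $i$ of the eigenvector matrix leaves the cluster-wise constant vectors at $\theta_i$, so the coherent regime ends at $\min_k\lambda_2(\mathbf L_k)/n_k$. The single critical value and the bounds of Chen and Hero are valid precisely when $\theta_1,\dots,\theta_{K-1}$ merge at a value no smaller than $t_{\rm LB}$.

## Supplementary Material

### A. The noise estimate

For a node pair $e$, let $b_e$ be the difference of its two coordinate vectors. A graph with weights $X_e$ has Laplacian $\sum_eX_eb_eb_e^T$.

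**Lemma 1.** *For each $n$, let $X_e\ge0$ be independent weights on some of the pairs of $n$ nodes, with $\mathbb EX_e^4\le C$ for a fixed $C$. Then $\|\sum_e(X_e-\mathbb EX_e)b_eb_e^T\|=o(n)$ almost surely.*

*Proof.* Let $X_e'=X_e1_{\{X_e\le n\}}$. Some weight exceeds $n$ with probability at most $Cn^{-2}$. By Borel–Cantelli, almost surely $X_e'=X_e$ for all $e$ once $n$ is large. Truncation changes each mean by at most $Cn^{-3}$, and hence changes the expected Laplacian by at most $C/n$ in norm. It therefore suffices to bound
$$\mathbf M=\sum_e\xi_eb_eb_e^T,\qquad \xi_e=X_e'-\mathbb EX_e'.$$
Here $\mathbb E\xi_e^4=O(1)$ and $|\xi_e|\le n$, so $\mathbb E\xi_e^6=O(n^2)$. With $e_7=e_1$,
$$\mathbb E\operatorname{trace}\mathbf M^6=\sum_{e_1,\dots,e_6}\mathbb E[\xi_{e_1}\cdots\xi_{e_6}]\prod_{s=1}^6b_{e_s}^Tb_{e_{s+1}}.$$
The last product is at most $2^6$ in absolute value. A term vanishes unless consecutive pairs share a node and every pair that occurs does so at least twice. Two kinds of terms remain.

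- All six pairs coincide. There are $O(n^2)$ such terms, each of size $O(n^2)$.
- There are two or three distinct pairs, each occurring at most four times. They form a connected graph, so they cover at most four nodes. There are $O(n^4)$ such terms, each of size $O(1)$.

Thus $\mathbb E\|\mathbf M/n\|^6\le n^{-6}\,\mathbb E\operatorname{trace}\mathbf M^6=O(n^{-2})$. The series $\sum_n\|\mathbf M/n\|^6$ has finite expectation, so its terms tend to zero almost surely. ∎

### B. Proof of Theorem 1

The signal cancels in $\mathbf L-\overline{\mathbf L}$, so Lemma 1 gives $\epsilon\to0$ almost surely.

Let $x\perp\mathbf 1$, and write $x^{(k)}$ for its restriction to cluster $k$. The entries of $x$ outside that cluster sum to $-\mathbf 1^Tx^{(k)}$, so
$$(\overline{\mathbf L}x)^{(k)}=\mathbf L_kx^{(k)}+t(n-n_k)x^{(k)}+t(\mathbf 1^Tx^{(k)})\mathbf 1.\tag{4}$$
Let $\mathbf H$ be the restriction of $\overline{\mathbf L}/n-t\mathbf I$ to $\mathbf 1^\perp$. By (4),
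$$\mathbf H=0\ \text{ on }\mathcal U,\qquad \mathbf H=\bigoplus_k\frac{\mathbf L_k-tn_k\mathbf I}{n}\ \text{ on }\mathcal Z.\tag{5}$$
The eigenvalues of $\mathbf H$ are therefore $r$ zeros and the numbers $h_{kj}$. For $i\le r$, the $i$-th smallest is $\eta_i=\min\{h_i,0\}$.

Weyl's inequality states that $|\lambda_i(\mathbf A)-\lambda_i(\mathbf B)|\le\|\mathbf A-\mathbf B\|$ for symmetric $\mathbf A,\mathbf B$. Applied on $\mathbf 1^\perp$ to $\mathbf L/n-t\mathbf I$ and $\mathbf H$, it gives (a).

Part (a) and the equation $\mathbf Ly_i=\lambda_{i+1}(\mathbf L)y_i$ give
$$\|(\mathbf H-\eta_i\mathbf I)y_i\|\le2\epsilon.\tag{6}$$
Since $\mathbf H$ preserves $\mathcal U$ and $\mathcal Z$, we can project (6) onto either space.

If $t>\theta_i$, then by (2) at least $i$ of the $h_{kj}$ are at most $-\rho\delta$. Hence $|\eta_i|\ge\rho\delta$, and projecting onto $\mathcal U$ gives $\rho\delta\|P_{\mathcal U}y_i\|\le2\epsilon$.

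If $t<\theta_i$, then fewer than $i$ of the $h_{kj}$ are negative, so $\eta_i=0$. Every $\theta_j$ is at distance at least $\delta$ from $t$, since $\theta_j\ge\theta_i\ge t+\delta$ for $j>r$. Hence all $|h_{kj}|\ge\rho\delta$, and projecting onto $\mathcal Z$ gives $\rho\delta\|P_{\mathcal Z}y_i\|\le2\epsilon$. This proves (b). ∎

### C. Proof of Theorem 2

*Part (a).* By Theorem 1 (a),
$$S_{2:K}(\mathbf L)/n=rt+\sum_{i\le r}\eta_i+o(1).$$
By (2), each $\eta_i$ lies between $-\frac{n_{\max}}n\max\{t-\theta_1,0\}$ and $0$. This settles the case $t\le t^*$. For $t>t^*$, since $\theta_1\ge t_{\rm LB}-\gamma$, it gives
$$\sum_{i\le r}\eta_i\ge\frac{r\,n_{\max}}n(\theta_1-t)\ge c^*-\frac{r\,n_{\max}}n\,t-r\gamma.$$
For a cluster $k$ attaining $c^*$, we also have
$$\sum_{i\le r}\eta_i\le\sum_{i\le r}h_i\le\sum_{j=2}^Kh_{kj}\le c^*-\frac{r\,n_{\min}}n\,t.$$
These are the two bounds. When $c=1$, both $n_{\min}/n$ and $n_{\max}/n$ tend to $1/K$.

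*Part (b).* Theorem 1 (b) shows that $\mathbf Y$ is coherent for $t<t^*$. Since $\theta_r\le t^*+\gamma$, it also shows that $\mathbf Y$ is centered for $t>t^*$.

In the coherent case, $\mathbf G=\mathbf Y^TP_{\mathcal U}\mathbf Y\to\mathbf I_r$. The matrix $P_{\mathcal U}\mathbf Y\mathbf G^{-1/2}$ is then within $o(1)$ of $\mathbf Y$, and its columns are an orthonormal basis of $\mathcal U$. This gives (b-1). A nonzero vector with sum zero takes both signs, which gives (b-2). Orthogonality reads $\sum_kn_kv_i^kv_j^k=0$ for $i\ne j$, which gives (b-3).

If $t=t^*$, then $\theta_1,\theta_r\to t$, so $h_1,\dots,h_r\to0$. Take either an orthonormal basis of $\mathcal U$, or orthonormal eigenvectors of $\mathbf H$ in $\mathcal Z$ for $h_1,\dots,h_r$. Each choice has objective value $nrt+o(n)$ in (1), which is the minimum up to $o(n)$ by (a).

*Part (c).* We have $\theta_1\ge t_{\rm LB}-\gamma$. For a cluster $k$ attaining $c^*$,
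$$\theta_1\le\frac{\lambda_2(\mathbf L_k)}{n_k}\le\frac{S_{2:K}(\mathbf L_k)}{r\,n_{\min}}=t_{\rm UB}.$$
Finally, $t_{\rm LB}=(n_{\min}/n_{\max})\,t_{\rm UB}$.

*Converse.* Denote the limits by the same symbols. Part (c) gives $t^*\ge t_{\rm LB}\ge0$.

If $\theta_1<t^*$, choose $t$ between them and different from $\theta_1,\dots,\theta_r$. By Theorem 1 (b), $y_1$ approaches $\mathcal Z$, so $\mathbf Y$ is not coherent, contrary to (b). If $t^*<\theta_r$, the same kind of choice makes $y_r$ approach $\mathcal U$, so $\mathbf Y$ is not centered, again contrary to (b).

Hence $\max\{\theta_r,t_{\rm LB}\}\le t^*\le\theta_1$ in the limit, that is, $\gamma\to0$. ∎
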